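# Expressing Program Input Grammars by Merging Repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

GLADE, the grammar synthesis algorithm of Bastani, Sharma, Aiken and Liang, creates recursion only by merging starred subexpressions of a regular expression. We ask which input formats it can get exactly right, given the best seeds and the best choice at every step. We show that this is undecidable, already for GLADE's XML-like running example with finitely many element contents forbidden, and that no computable function bounds the length of the seeds it needs. The cause is repetitions that cut across brackets. We characterize the well-matched visibly pushdown languages that GLADE can express, and show that the question is decidable when a repetition may cut only a given number of brackets.

**Keywords:** grammar synthesis; visibly pushdown languages; undecidability

## 1. Introduction

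When a synthesized grammar misses valid inputs, the fault may lie with the seeds, with the search heuristic, or with the class of grammars being searched. Better seeds and heuristics cannot repair the third kind of fault, so one would like to recognize it.

We study this problem for GLADE [2]. Its first phase generalizes each seed to a regular expression, and its second phase identifies starred subexpressions with one another. Bastani et al. prove that these steps can reach every regular language and every generalized matching parentheses language. Later experiments found formats on which GLADE does poorly [3, 13]. To our knowledge, nobody has determined which languages the steps can reach, or asked whether this can be decided.

For a format with explicit brackets, one might expect a simple answer: every recursive construct must sit inside a list that may be empty. We show that this is correct for a common class of DTDs. In general it is wrong, because GLADE does not know where the brackets are. It can repeat a factor that begins inside one element and ends inside another. Misaligned repetitions appear in [2] as a hazard of greedy search and as a harmless oddity of the learned XML grammar. We show that they add expressive power, and that the amount of misalignment a format needs has no computable bound.

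This paper makes the following contributions:

- We characterize the well-matched visibly pushdown languages that GLADE can express, by a pumping property that does not mention merges. For any given bound on misalignment, the property is decidable (Section 4).
- We show that without such a bound the problem is $\Sigma^0_1$-complete. This holds for XML-like documents with one tag and a finite list of forbidden contents (Section 5).
- We extend undecidability to tags spelled out as characters, and give a linear-time test for DTDs with chain content models (Section 6).

## 2. Problem Formulation

A *run* of GLADE on a language $L$ starts from a finite list of seeds in $L$ and takes the generalization steps of [2]. At each step it may choose any candidate that passes its checks. The greedy order of [2] is one way to choose.

**Definition 2.1.** A *merge grammar* $G$ over $\Sigma$ has a finite set $V$ of nonterminals, a finite set of *start words* in $(\Sigma\cup V)^*$, and for each $A\in V$ one production
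$$A\to(\alpha_1+\dots+\alpha_t)^*$$
with *bodies* $\alpha_i\in(\Sigma\cup V)^*$. Its language $\mathcal L(G)$ consists of the terminal words derivable from the start words. We assume that every nonterminal is reachable. A language is *expressible* if it has a merge grammar.

**Proposition 2.2.** A language $L$ is expressible if and only if some run of GLADE on $L$ returns $L$. If the seeds of that run have length at most $k$, then $L$ has a merge grammar with at most $k$ terminals in each start word.

The proof is in Appendix A.

**Brackets.** Let $\Sigma$ be partitioned into calls, returns and internal letters. A *position* of a word is a gap between letters or one of the two ends. Its *height* is the number of calls before it minus the number of returns before it. A word is *balanced* if it has equally many calls and returns. Its *overhang* is the number of its returns that match no call within it. It is *well matched* if it is balanced and has overhang 0.

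A *bracketed language* is a set of well-matched words accepted by a visibly pushdown automaton (VPA), which pushes on calls and pops on returns [1].

Suppose all words of $\mathcal L(G)$ are well matched. Each nonterminal $A$ has a context with $u\,\mathcal L(A)\,u'\subseteq\mathcal L(G)$, and $\epsilon\in\mathcal L(A)$. So the words of $\mathcal L(A)$ are balanced and have overhang at most $|u|$. The *overhang of $G$* is the largest overhang of a word derived from a nonterminal.

**Running example.** The example in [2] has text letters `a`, …, `z`, one call `<a>` and one return `</a>`. We treat each tag as one letter, except in Section 6.1. An *element* is a word $\texttt{<a>}u\texttt{</a>}$ with $u$ well matched. Its *content* is $u$ with each child element replaced by the symbol $\bullet$.

For a finite set $F$ of contents, let $X(F)$ be the set of elements in which no element, including the root, has its content in $F$. This is a bracketed language. Our running example is $X(F_0)$, where
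$$F_0=\{\ {\bullet}{\bullet}\mathtt s{\bullet},\quad {\bullet}\mathtt s{\bullet}{\bullet},\quad {\bullet}\mathtt s{\bullet}{\bullet}\mathtt s{\bullet}\ \}.$$

## 3. Overview

The language $X(F_0)$ is expressible with overhang 1 but not with overhang 0. Both halves of the argument reappear in Section 5.

**Aligned repetitions fail.** Take a deep complete binary tree whose inner elements have content ${\bullet}\mathtt s{\bullet}$ and whose leaves are `<a>x</a>`. It has one more `x` than `s`. A start word reaches only bounded height, so every `x` lies in a factor derived from one of its nonterminals. Hence one of these factors has more `x` than `s`, and the grammar allows that factor to be doubled.

If the factor has overhang 0, it is a single child, an entire content, or the entire document. Doubling it produces a content in $F_0$ or a document with two roots.

**Misaligned repetitions succeed.** The only proper power in $F_0$ is $({\bullet}\mathtt s{\bullet})^2$. So any permitted content other than ${\bullet}\mathtt s{\bullet}$ can be starred as a whole. If an element has content ${\bullet}\mathtt s{\bullet}$ and one of its children does not, we star the content of that child, and we star the other child together with the `s`. In the remaining case there are four grandchildren $E_1,\dots,E_4$, and we use
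$$\texttt{<a><a>}\,(E_1\,\mathtt s)^*\ \big(E_2\,\texttt{</a>}\,\mathtt s\,\texttt{<a>}\,E_3\big)^*\ (\mathtt s\,E_4)^*\,\texttt{</a></a>}.$$
The middle star has overhang 1. The contents that arise lie in ${\bullet}(\mathtt s{\bullet})^*+({\bullet}\mathtt s)^*(\mathtt s{\bullet})^*+{\bullet}{\bullet}$, so none is forbidden.

Repeating this inside the starred elements, we never descend far without entering a new star. Section 4 shows that this is enough for a merge grammar to exist. Section 5 uses the two ends of a misaligned repetition to compare distant nodes of a tree, and so to check a tiling.

## 4. Repetitions of Bounded Overhang

### 4.1 Starrings

**Definition 4.1.** A *starring* of a well-matched word $w$ is a regular expression obtained by putting stars on distinct nonempty balanced factors of $w$, any two of which are nested or disjoint.

- It is *sound* for $L$ if its language is contained in $L$.
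- Its *overhang* is the largest overhang of a starred factor.
- The *base* of a star is the height of its endpoints. The *owner* of a position is the innermost star that has the position strictly inside it.
- The *rise* of the starring is the largest amount by which the height of a position exceeds the base of its owner. For a position with no owner, we take the base to be 0.

A starring is the kind of generalization that phase one makes from the seed $w$, using repetitions alone.

**Theorem 4.2.** Let $L$ be a bracketed language and let $k\ge0$. The following are equivalent.

1. $L$ has a merge grammar of overhang at most $k$.
2. There is an $N$ such that every $w\in L$ has a sound starring of overhang at most $k$ and rise at most $N$.

The starrings of different words need not be related in any way. Whenever the repetitions exist, suitable merges exist too. Appendix B.2 gives the proof.

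### 4.2 Decision Procedure

**Theorem 4.3.** Given a VPA for a bracketed language $L$ and a number $k$, it is decidable whether $L$ has a merge grammar of overhang at most $k$.

The proof, in Appendix B.3, states condition 2 as a boundedness problem over finite trees.

## 5. Repetitions of Unbounded Overhang

**Theorem 5.1.** The problem of deciding, given a finite set $F$, whether $X(F)$ is expressible is $\Sigma^0_1$-complete. So is the same problem for bracketed languages given by VPAs.

Both problems are in $\Sigma^0_1$, since we can apply Theorem 4.3 for $k=0,1,2,\dots$ in turn. For hardness we use Berger's theorem [4]: it is $\Sigma^0_1$-complete to decide whether a finite set of Wang tiles fails to tile the plane.

### 5.1 From Tilings to Colored Trees

Let $\Theta$ be a set of Wang tiles. Write $\tau\to\tau'$ if $\tau'$ may be placed to the right of $\tau$, and $\tau\uparrow\tau'$ if it may be placed above. We replace $\Theta$ by $\Theta\times\mathbb Z_4$, with $\to$ incrementing the second coordinate and $\uparrow$ preserving it. This does not change whether the plane can be tiled. Now $\to$ has no loops or 2-cycles, and no three tiles are pairwise joined by arrows.

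The *colors* are the tiles together with *keys* $\kappa_1,\dots,\kappa_r$, where $r=|\Theta|+4$. We extend $\to$ to colors by adding exactly the following arrows:

- $\kappa_i\to\kappa_j$ for $i<j$.
- $\kappa_r\to\tau$ for every tile $\tau$.
- Each tile $\tau$ is assigned its own key, other than $\kappa_r$. That key has an arrow to each tile $\tau'$ with $\tau\uparrow\tau'$.

Three keys are left with no arrows to tiles. There are still no loops or 2-cycles.

Put $e=r+1$ and $m=r+2$. For a color $c$, let $D_c$ contain the pairs $(j,j')$ with $1\le j<j'\le r$, together with $(r,e)$ and $(e,m)$. If $c$ is a tile with key $\kappa_i$, let $D_c$ also contain $(i,e)$. Note that $D_c$ contains $(j,j+1)$ for every $1\le j<m$.

Given a coloring of the complete $m$-ary tree of depth $n$, we define the *linked* pairs of nodes inductively:

- The $j$th and $j'$th children of a node of color $c$ are linked if $(j,j')\in D_c$.
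- If $(\lambda,\rho)$ is linked and both nodes are colored by tiles, then their $e$th children are linked.

The coloring is *consistent* if, for every linked pair $(\lambda,\rho)$, there is an arrow from the color of $\lambda$ to the color of $\rho$.

**Proposition 5.2.** Consistent colorings of every depth exist if and only if $\Theta$ tiles the plane.

The proof is in Appendix C.1.

### 5.2 Forbidden Contents

Choose distinct code words $[c,i]\in\{\mathtt y,\mathtt z\}^\ell$ for all colors $c$ and all $0\le i\le m$. Define the *blocks*
$$c_0=[c,0],\qquad c_i=\mathtt s\,[c,i]\quad(0<i<m),\qquad c_m=[c,m].$$
Color $c$ is represented by the content
$$w_c=c_0\bullet c_1\bullet\dots\bullet c_m .$$
Splitting at the $j$th child, we write $w_c=\mathrm{pre}_j(c)\bullet\mathrm{suf}_j(c)$.

The *excess* of a word is its number of symbols $\bullet$ minus its number of letters `s`. Every prefix or suffix of $w_c$ has excess 0 or 1, and we call it *heavy* if the excess is 1. Let $F$ consist of the following words.

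- **(F1)** $\mathrm{pre}_{j'}(c)\bullet\mathrm{suf}_j(c)$, where $j<j'$ and $(j,j')\notin D_c$.
- **(F2)** $\mathrm{pre}_{j'}(c')\bullet\mathrm{suf}_j(c)$, where $c\to c'$ and $1\le j,j'\le m$, except when $c$ and $c'$ are tiles and $j=j'=e$.
- **(F3)** $\pi\sigma$, where $\pi$ is a heavy prefix of $w_{c'}$ and $\sigma$ is a heavy suffix of $w_c$, provided that either $c\to c'$, or $c=c'$ and $|\pi\sigma|>|w_c|$.

These contents arise when a factor is doubled. Rules (F1) and (F2) force the two ends of a repetition to follow linked pairs. Rule (F3) stops a repetition from covering more children than separators, unless its ends lie in a pair that violates consistency.

**Proposition 5.3.** If there is no consistent coloring of depth $n$, then $X(F)$ has a merge grammar of overhang at most $n$.

**Proposition 5.4.** If there is a consistent coloring of depth $k$, then every merge grammar for $X(F)$ has a start word with more than $k$ terminals.

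We prove these in Appendices C.3 and C.4. With Proposition 5.2, they show that $X(F)$ is expressible exactly when $\Theta$ does not tile the plane. This proves Theorem 5.1.

### 5.3 Seed Length

**Corollary 5.5.** Among the finite sets $F$ for which $X(F)$ is expressible, no total computable function of $F$ bounds the overhang needed. No such function bounds the length of the longest seed that a run needs in order to return $X(F)$.

*Proof.* A bound on the overhang would make expressibility decidable by Theorem 4.3.

Suppose there is a bound on seed length. Given $\Theta$, build $F$ and compute the bound $k$. If there is no consistent coloring of depth $k$, then $\Theta$ does not tile the plane. If there is one, Propositions 2.2 and 5.4 show that no run with seeds of length at most $k$ returns $X(F)$. Then $X(F)$ is not expressible, so $\Theta$ tiles the plane. This would decide the tiling problem. $\square$

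## 6. Extensions

### 6.1 Tags as Characters

GLADE reads characters, so a repetition may also begin in the middle of a tag. This does not affect the reduction.

**Proposition 6.1.** Expressibility of $X(F)$ remains undecidable when tags are spelled out over the alphabet $\{\mathtt a,\dots,\mathtt z,\texttt{<},\texttt{>},\texttt{/}\}$ of [2].

The proof is in Appendix D.1.

### 6.2 Chain Content Models

A DTD specifies a root tag and, for each tag, a regular *content model* for its sequence of children. In a *chain DTD*, each content model is a concatenation of groups $(b_1+\dots+b_j)$. Each group is unmarked or carries one of the marks `?`, `+`, `*`, and no tag occurs twice in one model. Such models are common in practice [5]. We assume that every tag occurs in some valid document.

Draw an edge from $a$ to $b$ if $b$ occurs in the model of $a$ in a group not marked `*`.

**Proposition 6.2.** The language of a chain DTD is expressible if and only if this graph is acyclic. In that case overhang 0 suffices.

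The proof is in Appendix D.2. For example, the nested lists `ul → li*`, `li → ul?` are expressible. If `li*` is changed to `li+`, no run of GLADE returns the language.

## 7. Discussion

**Restricting merges to repetitions.** Bastani et al. argue on empirical grounds that this restriction costs no recall. For JSON it does. The word $\texttt{[}^n\texttt{]}^n$ has no nonempty factor that can be both deleted and doubled: deletion forces the factor to be $\texttt{[}^i\texttt{]}^i$, and doubling then creates `][`. So a run that generates only valid JSON misses this word whenever it is longer than every seed. By Theorem 5.1, no algorithm can tell in general whether the restriction loses something.

**Limitations.** Our negative results hold for every ordering of candidates and every choice of checks. Our positive results say that a successful run exists, and the greedy order may miss it. All results concern exact equality of languages, rather than precision and recall under a fixed distribution. We give no complexity bound for Theorem 4.3.

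## 8. Related Work

**Blackbox grammar synthesis.** The closest results are the sufficient conditions of Bastani et al. [2, Sections 4.1 and 5.4]. Bendrissou, Gopinath and Zeller [3] study GLADE's failures experimentally. Kulkarni, Lemieux and Sen [13] prove an existence theorem for their tool Arvada: if the seeds exercise every rule and merges are sound, some order of steps recovers the language of the target grammar. Our results show that for GLADE the corresponding statement is an undecidable property of the target. V-Star [10] learns VPAs directly, so its hypotheses are not subject to these limits.

**Decision problems for bracketed languages.** Regularity is decidable for deterministic pushdown automata [14], and hence for VPAs. Kopczyński [12] showed that regular separability of visibly pushdown languages is undecidable. It is also undecidable whether a finite automaton can validate well-formed XML against a given DTD [15]. Those results concern what a finite automaton can observe. Ours concerns a class of recursive grammars that includes the Dyck languages.

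**Insertion systems.** The unitary grammars of Ehrenfeucht, Haussler and Rozenberg [7] insert words from a finite set at arbitrary positions. They are a special case of merge grammars with one nonterminal.

**Techniques.** Reducing an expressibility question to a boundedness question is the method that Hashiguchi [8] and Kirsten [11] used for star height. We apply it with the decision procedure of Colcombet and Löding [6]. Fixing colors with a rigid gadget, as our keys do, is standard for graph homomorphisms [9].

## 9. Conclusion

GLADE can express a bracketed language exactly when its words have sound starrings of bounded overhang and bounded rise. For each bound on the overhang, this is decidable. With no bound it is undecidable, even for one tag and finitely many forbidden contents.

## A. Runs and Merge Grammars

We prove Proposition 2.2. Phase two turns each star into a nonterminal with productions $A\to\epsilon+AB$, where $B$ generates the expression under the star. A merge pools these productions. Substituting away the other nonterminals and distributing products over sums gives a merge grammar. The terminals of a start word come from distinct letters of one seed, which gives the bound $k$.

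Conversely, let $G$ be a merge grammar for $L$. Erase the nonterminals that derive only $\epsilon$, drop empty bodies, and choose a nonempty word $v_A\in\mathcal L(A)$ for each $A$. Expand the start words into regular expressions as follows. The first time $A$ is met, replace it by the star of the sum of its bodies. Every later time, replace it by $(v_A)^*$. In both cases label the star $A$.

This process terminates. Merging the stars with equal labels gives $G$ with the redundant extra bodies $v_A$, so the language is $L$.

Each expression is either $\epsilon$, which comes from the empty seed, or a nonempty product of letters and stars with a nonempty sum of such products under each star. These are the expressions of the meta-grammar in [2, Section 4.1], where it is shown that phase one can reach each of them from a seed in its language. Every chosen candidate is contained in $L$ by monotonicity. Checks are words of the candidate, so they all pass. $\square$

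## B. Properties of Bounded Overhang

We use the following results of [1], which allow words with unmatched calls and returns. VPAs can be determinized, their emptiness is decidable, and their languages are effectively closed under Boolean operations. These languages are also effectively definable in monadic second-order logic (MSO) with the order and the matching relation.

### B.1 Types

Fix $k$ and a complete deterministic VPA $\mathcal A$ for $L$. Let $B_k$ be the monoid of balanced words of overhang at most $k$.

Each word acts as a partial map on the configurations of $\mathcal A$, where we leave the map undefined if a return meets the empty stack. Write $v\equiv v'$ if the two maps are equal. This is a congruence, and $L$ is a union of its classes.

The *table* of a word is the restriction of its map to stacks of length at most $k$. The table determines whether the word is in $B_k$. If it is, the table determines its class, since the word touches only the top $k$ symbols of the initial stack. So $B_k$ is a finite union of classes.

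A *type* is a submonoid of $B_k$ that is a union of classes. We use the finitely many types as new internal letters. An *instance* of a word over letters and types is obtained by replacing each occurrence of a type by one of its members. For a union of classes $S\subseteq B_k$, let $\mathrm{Valid}(S)$ be the set of words all of whose instances lie in $S$.

**Lemma B.1.** The types can be computed, and so can a VPA for each $\mathrm{Valid}(S)$.

*Proof.* A VPA can compute the table of a word in $B_k$. It simulates $\mathcal A$ from each of the finitely many starting configurations, with each simulated stack padded below by dummy symbols. It holds the top $k$ symbols in its control state and the rest on its own stack. A simulation fails if it pops a dummy. Emptiness tests now show which tables occur, and this gives the classes and the types.

Because the top $k$ symbols are in the control state, the simulation can apply a class of $B_k$ in one step. On reading a type, let it guess a class contained in that type. The resulting nondeterministic VPA recognizes which balanced words of overhang at most $k$ have an instance outside $S$.

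Every word of $\mathrm{Valid}(S)$ is balanced with overhang at most $k$, since every type contains $\epsilon$. Complementing within the set of such words gives $\mathrm{Valid}(S)$. $\square$

Suppose the stars of a starring of $w$ are labeled by types. The *skeleton* of a star is its factor with each maximal inner star replaced by its label. The *top skeleton* is obtained from $w$ in the same way. The rise is the largest height reached within any skeleton.

Call the labeling *valid* if each star labeled $S$ has its skeleton in $\mathrm{Valid}(S)$, and the top skeleton is in $\mathrm{Valid}(L)$.

**Lemma B.2.** A starring is sound and has overhang at most $k$ if and only if it has a valid labeling.

*Proof.* Given a valid labeling, induction shows that the language of each star is contained in its label. This bounds the overhang and gives soundness.

Conversely, the language of each star is a submonoid of $B_k$, because deleting or repeating balanced factors creates no new heights. Label the star by the closure of this language under $\equiv$, which is a type. Every instance of its skeleton is equivalent to a word in the language of the star, and so lies in the label. Likewise, every instance of the top skeleton is equivalent to a word of $L$, and so lies in $L$. $\square$

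### B.2 Proof of Theorem 4.2

**1 implies 2.** Take a derivation of $w$ and star the factor derived from each occurrence of a nonterminal. By induction, the star for an occurrence of $A$ denotes a subset of $\mathcal L(A)$. Dropping empty and duplicate stars gives a sound starring of overhang at most $k$.

Each body is balanced once its nonterminals are erased. So the rise is at most the length of the longest body or start word.

**2 implies 1.** Let $S$ be a type or $L$. Each word of $\mathrm{Valid}(S)$ has the form
$$w_0r_1w_1\cdots r_jw_j\,a_1w_{j+1}\cdots a_jw_{2j}\qquad(j\le k),$$
with returns $r_i$, calls $a_i$ and well-matched words $w_i$. Let $K_S$ be the set of words of $\mathrm{Valid}(S)$ in which every $w_i$ has nesting depth at most $N+k$. It contains every word of $\mathrm{Valid}(S)$ whose heights are at most $N$.

We claim that $K_S$ has a regular expression whose starred subexpressions denote only well-matched words. In a VPA for $\mathrm{Valid}(S)$, let $W^d_{pq}$ be the set of well-matched words of depth at most $d$ leading from state $p$ to state $q$. This is the set of path labels in a finite graph whose edges carry internal letters and, if $d>0$, languages $aW^{d-1}_{p'q'}r$. Kleene's construction and induction on $d$ give an expression of the required kind for $W^d_{pq}$. The claim follows because $K_S$ is a finite union of products of letters and languages $W^{N+k}_{pq}$.

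Now make each type $S$ a nonterminal with production $S\to(K_S)^*$, and use $K_L$ for the start words. Replace each star inside these expressions by a fresh nonterminal, distribute products over sums, and discard unreachable nonterminals. This gives a merge grammar $G$.

By induction on derivations, the nonterminal $S$ derives only words of $S$. Hence $\mathcal L(G)\subseteq L$. The fresh nonterminals derive instances of well-matched words, so $G$ has overhang at most $k$. Finally, by Lemma B.2, every $w\in L$ has a labeled starring whose skeletons lie in the corresponding sets $K_S$. This is a derivation of $w$ in $G$. $\square$

### B.3 Proof of Theorem 4.3

Cost monadic logic extends MSO by predicates $|Z|\le N$, which must occur positively. Colcombet and Löding [6] prove that, given a sentence $\Phi(N)$ of this logic, it is decidable whether some single $N$ makes $\Phi(N)$ true on all finite trees over a given ranked alphabet.

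Encode well-matched words as trees by letting $t(\epsilon)$ be a leaf and putting
$$t(bw)=b(t(w)),\qquad t(awrw')=a\big(t(w),\,r(t(w'))\big),$$
where $b$ is internal, $a$ is a call and $r$ is its matching return. The order, the matching relation and the set $t(L)$ are MSO-definable on these trees. It therefore suffices to describe starrings by a formula on words.

**Making bases increase.** Given a sound starring, work from the outside in, and erase every star whose base is at most that of the nearest surviving star around it. This preserves soundness and the bound on overhang. If a position loses its owner, the new owner's base is at least as high, so the rise does not increase. We may thus assume that bases strictly increase along nested stars.

**Describing the stars.** Let $\mathrm{Bal}(x,y)$ say that the factor from letter $x$ to letter $y$ lies in $B_k$. This is first-order: for some $j\le k$, the factor has exactly $j$ unmatched returns and $j$ unmatched calls.

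Let $P_S$ be the set of first letters of the stars labeled $S$, and let $Q$ be the set of last letters of all stars. Since bases increase, no two stars have the same first letter. The star beginning at $x$ ends at the first $y\ge x$ in $Q$ with $\mathrm{Bal}(x,y)$, because an earlier such $y$ would end an inner star with the same base. So these sets determine the starring in a definable way.

**Describing the skeletons.** Represent each maximal inner star by its first letter. A call $x$ of a skeleton is matched in that skeleton to the first later terminal $y$ of the skeleton with $\mathrm{Bal}(x,y)$. Indeed, between $x$ and its match the skeleton stays above the height before $x$, and inner stars fall at most $k$ below their bases. So the match satisfies $\mathrm{Bal}$, and no earlier terminal does. If $x$ has no match, no such $y$ exists.

Each skeleton is therefore MSO-definable inside $w$, with its order and matching relation. By Lemma B.1, so is the validity of the labeling.

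**The sentence.** Let $\Phi(N)$ say that if $w\in L$, then there are pairwise disjoint sets $P_S$ and a set $Q$ such that:

- the rule above assigns a factor to each letter of each $P_S$, and these factors are pairwise nested or disjoint;
- the resulting labeling is valid;
- every set $Z$ of calls that are all unmatched in one prefix of one skeleton has $|Z|\le N$.

If $\Phi(N)$ holds for $w\in L$, then $w$ has a sound starring of overhang at most $k$ and rise at most $N$, by Lemma B.2. Conversely, such a starring gives $\Phi(N+k)$, since a skeleton has at most $k$ unmatched returns. So condition 2 of Theorem 4.2 holds exactly when some $N$ makes $\Phi(N)$ true everywhere, and this is decidable. $\square$

## C. Correctness of the Reduction

### C.1 Proof of Proposition 5.2

Name each node by its address in $\{1,\dots,m\}^*$.

Let $\theta$ be a tiling of the plane. For $j\le r$, color every $j$th child $\kappa_j$. Color each remaining node, including the root, $\theta(i,t)$, where $t$ is its depth and $i$ is the number of occurrences of $m$ in its address. Every link between siblings then respects $\to$. A link between two tile nodes joins $\theta(i,t)$ to $\theta(i+1,t)$, and passing to $e$th children preserves this form. So the coloring is consistent.

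Conversely, take a consistent coloring of depth $n$ and a node that is not a leaf. The colors of its first $r$ children are pairwise joined by arrows, so they are distinct. At most two of them are tiles. If any is a tile, the three keys with no arrows to tiles are absent, which leaves at most $(r-3)+2<r$ colors. So all are keys, and they are $\kappa_1,\dots,\kappa_r$ in that order.

The links $(r,e)$ and $(e,m)$ now force the last two children to be tiles. If the node has a tile $\tau$ as its color, the link from the key of $\tau$ forces its $e$th child to have a color $\tau'$ with $\tau\uparrow\tau'$.

For $1\le i\le t\le n$, let $\theta(i,t)$ be the tile at address $m^ie^{t-i}$. We have just shown that $\theta(i,t)\uparrow\theta(i,t+1)$ for $t<n$. For $i<t$, the nodes $m^i\,e\,e^{t-i-1}$ and $m^i\,m\,e^{t-i-1}$ are linked, so $\theta(i,t)\to\theta(i+1,t)$. Thus $\Theta$ tiles arbitrarily large triangles, and by compactness it tiles the plane. $\square$

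### C.2 Permitted Contents

**Lemma C.1.** None of the following words is in $F$.

- **(A1)** $c_0\bullet c_{i_1}\bullet\dots\bullet c_{i_t}\bullet c_m$, with $t\ge0$ and all $0<i_l<m$, provided that $(i_{l+1},\,i_l+1)\in D_c$ whenever $i_l>i_{l+1}$.
- **(A2)** For tiles $c\to c'$: the word $\mathrm{pre}_e(c')\bullet\mathrm{suf}_e(c)$, and any word that begins with $c_0\bullet$ and ends with $\bullet c'_m$.
- **(A3)** Any word of excess 0, and $c'_0\bullet\bullet\,c_m$ when $c\not\to c'$.
- **(A4)** Any power of a word that is neither in $F$ nor one of the words $w_c$.

*Proof.* Each word of $F$ begins with some $c'_0\bullet$ and ends with some $\bullet c_m$, where $c=c'$ or $c\to c'$. Its excess is 1 in (F1) and (F2), and 2 in (F3).

(A1) Such a word has excess 1 and end blocks of one color, so only (F1) could apply. In (F1) we have $j'\ge j+2$, because $D_c$ contains all consecutive pairs. The word there contains $c_{j'-1}\bullet c_j$ with $(j,j')\notin D_c$, which the proviso excludes.

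(A2) The first word could only fall under (F2). Its blocks determine $j=j'=e$, which is the exception. A word of the second kind could be in $F$ only if $c'=c$ or $c'\to c$, and there are no loops or 2-cycles.

(A3) No word of $F$ has excess 0. The second word could only fall under (F3) with $c=c'$, but it is shorter than $w_c$.

(A4) We have $\epsilon\notin F$. Suppose $\gamma^t\in F$ with $t\ge2$. The excess is divisible by $t$, so $t=2$ and $\gamma\gamma=\pi\sigma$ as in (F3). The text between the last $\bullet$ of the first $\gamma$ and the first $\bullet$ of the second is $c_mc'_0$. It has length $2\ell$ and contains no `s`.

The only consecutive symbols $\bullet$ of $\pi\sigma$ with no `s` between them are the last one of $\pi$ and the first one of $\sigma$. At most $\ell$ letters of $\sigma$ precede its first $\bullet$. At most $\ell$ letters of $\pi$ follow its last $\bullet$, with equality only if $\pi=w_{c'}$. Hence $\gamma=\pi=w_{c'}$. $\square$

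### C.3 Proof of Proposition 5.3

By Theorem 4.2, it suffices to give each $w\in X(F)$ a sound starring of overhang at most $n$ and rise at most $2n+2$. We use induction on the length of $w$. Say that an element has color $c$ if its content is $w_c$. The root has depth 0.

**The main factor.** There are two cases.

1. Some element at depth at most $n$ has no color. Let $\lambda=\rho$ be such an element of least depth. The *main factor* is everything between its tags.
2. Otherwise, the elements down to depth $n$ form a colored complete $m$-ary tree, which is not consistent. Let $(\lambda,\rho)$ be a linked pair of least depth that violates consistency. The *main factor* runs from just before the last child of $\lambda$ to just after the first child of $\rho$.

**The stars.** Call $\lambda$, $\rho$ and their ancestors the *path elements*. Star the main factor if it is nonempty. Then consider each child of a path element that is neither a path element nor inside the main factor. If it lies to the left of the main factor, star it together with the block after it. If it lies to the right, star it together with the block before it.

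These stars are disjoint, and we call them the *first layer*. Every child of a path element is either a path element or lies within one of them. We star each child of the second kind using the induction hypothesis.

**Overhang and rise.** Stars in the first layer have overhang at most $n$. A position with no owner is an end of $w$ or lies in the content of a path element, so its height is at most $n+1$. A position owned by the first layer lies in the content of a path element, or has no owner within the starring of a child. So its height is at most $2n+2$. All other positions are covered by induction.

**Soundness.** By induction, each recursively starred child yields only elements of $X(F)$, so we may treat it as $\bullet$. It remains to list the contents of the other elements that the starring can produce. Put
$$\mathrm{Left}_j(c)=c_0(\bullet c_1)^*\cdots(\bullet c_{j-1})^*,\qquad \mathrm{Right}_j(c)=(c_j\bullet)^*\cdots(c_{m-1}\bullet)^*c_m .$$

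Let $\nu$ be the lowest common ancestor of $\lambda$ and $\rho$. A proper ancestor of $\nu$ yields contents in some $\mathrm{Left}_j(c)\bullet\mathrm{Right}_j(c)$, which are permitted by (A1). In case 1, the element $\nu=\lambda$ yields powers of its content, which are permitted by (A4).

In case 2, let $\nu$ have color $c$. The paths to $\lambda$ and $\rho$ leave $\nu$ through children $j$ and $j'$ with $(j,j')\in D_c$. The contents at $\nu$ lie in
$$\mathrm{Left}_j(c)\bullet(c_j\bullet\cdots c_{j'-1}\bullet)^*\,\mathrm{Right}_{j'}(c),$$
and are permitted by (A1).

Below $\nu$, the two paths pass through linked pairs. Write $c,c'$ for the colors of such a pair. Each pair above $(\lambda,\rho)$ consists of tiles and continues through the $e$th children, and it has $c\to c'$ by the choice of least depth. The pair $(\lambda,\rho)$ has $c\not\to c'$. The possible contents are as follows.

| Element | Pair above $(\lambda,\rho)$ | Pair $(\lambda,\rho)$ |
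|---|---|---|
| Formed by deleting the main factor | $\mathrm{Left}_e(c)\bullet\mathrm{Right}_e(c')$ | $\mathrm{Left}_m(c)\,\mathrm{Right}_1(c')$ |
| Closed by its first copy | $\mathrm{Left}_e(c)\bullet\mathrm{suf}_e(c)$ | $\mathrm{Left}_m(c)\bullet c_m$ |
| Opened by its last copy | $\mathrm{pre}_e(c')\bullet\mathrm{Right}_e(c')$ | $c'_0\bullet\mathrm{Right}_1(c')$ |
| Formed between two copies | $\mathrm{pre}_e(c')\bullet\mathrm{suf}_e(c)$ | $c'_0\bullet\bullet\,c_m$ |

The two middle rows are permitted by (A1). The first and last rows are permitted by (A2) for pairs above $(\lambda,\rho)$, and by (A3) for $(\lambda,\rho)$. $\square$

### C.4 Proof of Proposition 5.4

Turn a consistent coloring of depth $k$ into a document $w$. A node of color $c$ becomes an element with content $w_c$, and the children of the nodes at depth $k$ are copies of `<a>x</a>`. Then $w\in X(F)$ by (A1) and (A3). Every `x` has height greater than $k$. The letters `x` and `s` alternate in $w$, beginning and ending with `x`.

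**Lemma C.2.** Let $w=uvu'$, where $v$ is balanced, has its endpoints at height at most $k$, and contains more `x` than `s`. Then $uvvu'\notin X(F)$.

*Proof.* Suppose $uvvu'\in X(F)$. If the endpoints have height 0, then $v=w$, and $ww$ is not an element. So the left endpoint lies in the content of a colored element $\lambda$, and the right endpoint lies in the content of a colored element $\rho$ of the same depth. Let $\sigma$ be the part of the content of $\lambda$ after the left endpoint. Let $\pi$ be the part of the content of $\rho$ before the right endpoint.

At a position in the content of a colored element, the number of earlier `x` minus the number of earlier `s` equals the excess of that content up to the position. This number is 0 or 1, and it increases across $v$. Hence $\sigma$ and $\pi$ are both heavy.

If $\lambda=\rho$, doubling $v$ gives this element the content $\pi\sigma$, which is longer than before. This is forbidden by (F3).

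Otherwise, let the paths to $\lambda$ and $\rho$ part at an element of color $c$, through children $j<j'$. Doubling gives that element the content $\mathrm{pre}_{j'}(c)\bullet\mathrm{suf}_j(c)$. By (F1) we have $(j,j')\in D_c$, so these two children are linked.

Now consider a linked pair on the two paths above $(\lambda,\rho)$, with colors $c$ and $c'$. Consistency gives $c\to c'$. Let the paths continue through children $j$ and $j'$ respectively. In $vv$, the opening tag of the right node in the first copy matches the closing tag of the left node in the second copy. The resulting element has content $\mathrm{pre}_{j'}(c')\bullet\mathrm{suf}_j(c)$. By (F2), both colors are tiles and $j=j'=e$, so the next pair is linked.

By induction $(\lambda,\rho)$ is linked, so there is an arrow from the color of $\lambda$ to the color of $\rho$. The element formed where the two copies of $v$ meet has content $\pi\sigma$, which is forbidden by (F3). $\square$

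Suppose $w$ is derived from a start word with at most $k$ terminals. The start word cuts $w$ into single letters and balanced factors derived from nonterminals, and every cut has height at most $k$. So every `x` lies in one of these factors. Since $w$ has more `x` than `s`, so does one of the factors, say $v$. Its nonterminal also derives $vv$, which contradicts Lemma C.2. $\square$

## D. Proofs for the Extensions

### D.1 Proof of Proposition 6.1

We use the same set $F$. If $\Theta$ does not tile the plane, spell out the tags in the grammar from Proposition 5.3.

Suppose $\Theta$ tiles the plane and the spelled-out language has a merge grammar with at most $k$ terminals in each start word. Give `<` weight $1$, give `/` weight $-2$, and give all other characters weight 0. At a position outside tags, the weight of the prefix equals the height. Every word of the language has weight 0, and so does every factor derived from a nonterminal, since it can be deleted.

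Take the document $w$ of Appendix C.4 for depth $k+1$. The counting argument there gives $w=uvu'$, where $v$ has more `x` than `s`, the prefix $u$ has weight at most $k$, and both $uu'$ and $uvvu'$ are in the language.

The factor $v$ has equally many `<` and `>`. So either both endpoints are inside tags or neither is. If both are, they lie in different tags, which they split as $\alpha|\beta$ and $\alpha'|\beta'$. Then $\alpha\beta'$ occurs in $uu'$ and $\alpha'\beta$ occurs in $uvvu'$, so both are tags. The possible splits are
$$\texttt{<}|\texttt{a>},\qquad \texttt{<a}|\texttt{>},\qquad \texttt{<}|\texttt{/a>},\qquad \texttt{</}|\texttt{a>},\qquad \texttt{</a}|\texttt{>}.$$
Any two that differ in both parts produce `<>`, `</>` or `<//a>`. Hence $\alpha=\alpha'$ or $\beta=\beta'$.

In the first case, move both endpoints to the beginnings of their tags. In the second, move both to the ends. This changes neither the word $uvvu'$ nor the numbers of `x` and `s` in $v$. The endpoints now lie outside tags, at a common height of at most $k+1$. This contradicts Lemma C.2. $\square$

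### D.2 Proof of Proposition 6.2

Suppose the graph is acyclic. For each tag $a$, let $E_a$ be its content model enclosed in its opening and closing tags, with the following changes:

- A group $g$ marked `?` becomes $\epsilon+g$, and a group $g$ marked `+` becomes $gg^*$.
- Each starred group $(b_1+\dots+b_j)^*$ becomes a nonterminal with production $(E_{b_1}+\dots+E_{b_j})^*$.
- Each remaining tag $b$ becomes $E_b$.

The last step terminates by acyclicity. Distributing products over sums gives a merge grammar of overhang 0.

Now suppose the graph has a cycle. In a smallest valid element with a given tag, every element has one child from each group that is unmarked or marked `+`, and no other children. Build an element $t_n$ by following the cycle for $n$ steps. At each step, the next element of the cycle is the only child from its group, and each other mandatory group is filled by one smallest element. End with a smallest element. Within $t_n$, siblings have distinct tags, and every child is the only one from a group not marked `*`.

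Place $t_n$ in a fixed valid context. If the language were expressible, Theorem 4.2 would give these documents sound starrings of overhang at most $k$ and rise at most $N$, for some $k$ and $N$. For large $n$, the deepest position of $t_n$ has an owner $v$. No position of $v$ is more than $N+k$ lower, so $v$ lies strictly inside $t_n$. By soundness, $v$ can be both deleted and doubled.

If $v$ has overhang 0, it is a nonempty sequence of siblings. Then deleting it empties a mandatory group, or doubling it gives two children from a group marked `?`.

If $v$ has positive overhang, its last unmatched return and its first unmatched call belong to distinct siblings. In $vv$ these two tags match each other, although they differ. Both cases are impossible. $\square$
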